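# Sharp Exponents for Dimension Reduction Shared Across the Line Search of the Proximal Iteratively Reweighted Nuclear Norm Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The method PIRNNE-LS of Ge, Zhang, Zhang and Cui searches over two extrapolation parameters and a stepsize, and computes each trial point in a subspace adapted to that trial. We ask how large one subspace must be to solve all trial subproblems of an iteration to within $\varepsilon$ in value. We assume bounded ranks of iterates and trial points, bounded iterates, and a Lipschitz gradient of bounded spectral norm; the matrix size is arbitrary. For quadratic losses and the nuclear norm, the worst-case dimension has order $\log^4(1/\varepsilon)$. For every nonaffine concave penalty allowed by the method, it has order $\varepsilon^{-2/5}$ up to logarithmic factors. Both lower bounds occur in matrix completion after one iteration. For general smooth losses, the two orders become $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, again up to logarithmic factors. If the point at which the gradient is evaluated is not extrapolated, the order is $\log^2(1/\varepsilon)$ in all cases.

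**Keywords:** iteratively reweighted nuclear norm; line search; dimension reduction; lower bounds; matrix completion

**MSC:** 90C26; 65K05; 65F15; 41A46

## 1. Introduction

### 1.1. Problem Description

Consider the problem

$$\min_{X\in\mathbb R^{m\times n}}\ \Psi(X):=f(X)+\sum_{i=1}^m g(\sigma_i(X)),\qquad m\le n. \tag{1}$$

Here $\nabla f$ is Lipschitz, and $g$ is concave with a positive Lipschitz derivative on $[0,\infty)$. An affine $g$ gives the nuclear norm, while the Log and ETP penalties are nonaffine examples. Matrix completion corresponds to $f(X)=\frac12\|\mathcal P_\Omega X-Y\|_F^2$, where $Y$ is supported on the set $\Omega$ of observed positions.

Let $X$ and $X^-$ be the current and previous iterates of PIRNNE-LS [1], and put $\Delta=X-X^-$ and $w_i=g'(\sigma_i(X))$. A *trial* is a triple $\theta=(\alpha,\beta,\mu)$. The trial point minimizes

$$F_\theta(W)=\sum_i w_i\sigma_i(W)+\frac1{2\mu}\|W-M_\theta\|_F^2,\qquad M_\theta=X+\alpha\Delta-\mu\nabla f(X+\beta\Delta). \tag{2}$$

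It is obtained by replacing each $\sigma_i(M_\theta)$ with $(\sigma_i(M_\theta)-\mu w_i)_+$. The method starts from any triple in a box and shrinks it until a descent test holds.

By [1, Lemma 2], the SVD can be taken after projecting $M_\theta$ onto any subspace that contains the retained left singular vectors. These vectors change with $\theta$. A subspace valid for the whole box would allow all SVDs in a parameter search, even an exact search, to be done on small matrices with one basis. We determine how far the lemma can be improved in this direction.

### 1.2. Related Work

Reweighted singular value thresholding goes back to Lu et al. [2], and the scheme with two extrapolations to [3]. Joint backtracking of extrapolation and stepsize appears in Yang [4]. The reduction lemma in [1] comes from Phan and Nguyen [5]; see also Yao et al. [6]. These reduction lemmas concern a single proximal subproblem.

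Common subspaces for parameter-dependent eigenproblems are constructed greedily by Sirković and Kressner [8] and by Manucci, Mengi and Guglielmi [9], who prove uniform convergence. For coercive linear equations, fast decay of Kolmogorov widths is established in [10,11]. The closest technical work is that of Cohen, Dahmen, Dolbeault and Somacal [12] on diffusion problems of high contrast. Our Lemmas 4 and 5 adapt their combination of dyadic cells and Neumann series to eigenvalues without a gap. We also use the classical approximation of convex curves by polygons [13].

We know of no earlier bounds of the right order for the family (2). The main new point is that reweighting changes the order from polylogarithmic to polynomial, with exponent $2/5$ for quadratic losses.

### 1.3. Our Contribution

Under the rank and norm bounds of Assumption 1, the worst-case dimension has the following order. A tilde indicates that the upper and lower bounds differ by a power of $\log(1/\varepsilon)$.

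| Trials and loss | $g$ affine | $g$ nonaffine |
|---|---|---|
| $\beta=0$, any $f$ | $\Theta(\log^2(1/\varepsilon))$ | $\Theta(\log^2(1/\varepsilon))$ |
| all trials, quadratic $f$ | $\Theta(\log^4(1/\varepsilon))$ | $\widetilde\Theta(\varepsilon^{-2/5})$ |
| all trials, any $f$ | $\widetilde\Theta(\varepsilon^{-1/2})$ | $\widetilde\Theta(\varepsilon^{-1})$ |

- For every nonaffine penalty we construct $m\times m$ completion problems in which all trial points have rank at most one, yet accuracy $cm^{-5/2}$ requires dimension at least $m/5$.
- All lower bounds hold at a pair $(X^1,X^0)$ produced by the method. Those in the first two rows use matrix completion. The upper bounds need no spectral gap.
- If stepsizes above $2$ are allowed, the bound $m/5$ also holds for the trials that the monotone line search actually examines, for a small potential parameter and contraction ratios close enough to one.

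Section 2 defines the quantities studied. Section 3 constructs the hard instances. Section 4 proves the upper bounds and the main theorems, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Admissible States and Reduction Loss

Fix $g$ and stepsize bounds $0<\mu_{\min}\le\mu_{\max}$ with $\mu_{\min}<1$. Put

$$\mathcal B=[0,1]^2\times[\mu_{\min},\mu_{\max}],\qquad \bar w=g'(0).$$

**Assumption 1.** *A state $(f,X,X^-)$ is admissible with constants $r,B$ if:*

1. *$X$ and $X^-$ have rank at most $r$ and Frobenius norm at most $B$;*
2. *$\|\nabla f(X)\|_2\le B$, and $\nabla f$ is $B$-Lipschitz in the Frobenius norm;*
3. *every trial point has rank at most $r$, that is, $\sigma_i(M_\theta)\le\mu w_i$ for $i>r$ and $\theta\in\mathcal B$.*

The spectral norm is natural in item 2, because critical points of (1) satisfy $\|\nabla f(X)\|_2\le\bar w$. By item 3, each single trial has an exact reduction of dimension at most $r$.

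Let $S\subseteq\mathbb R^m$ be a subspace with orthogonal projector $\Pi_S$. As is usual for inexact proximal steps [7], we measure the error in value:

$$\Gamma_\theta(S):=\min_{\operatorname{range}W\subseteq S}F_\theta(W)-\min_W F_\theta(W).$$

Applying the thresholding formula to $M_\theta$ and to $\Pi_SM_\theta$ gives

$$\Gamma_\theta(S)=\frac1{2\mu}\sum_i\Big[(\sigma_i(M_\theta)-\mu w_i)_+^2-(\sigma_i(\Pi_SM_\theta)-\mu w_i)_+^2\Big]. \tag{3}$$

Every summand is nonnegative and does not increase when $S$ is enlarged.

**Definition 1.** *For an admissible state, take the least dimension of a subspace $S$ with $\Gamma_\theta(S)\le\varepsilon$ for all $\theta\in\mathcal B$. Let $q_{\rm all}(\varepsilon)$ be its supremum over admissible states of all sizes. Define $q_{\rm quad}(\varepsilon)$ by allowing only quadratic $f$, and $q_0(\varepsilon)$ by requiring the inequality only when $\beta=0$.*

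Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $g,r,B,\mu_{\min},\mu_{\max}$, but never on $m,n,\varepsilon$.

### 2.2. Singular Vectors and the Loss

**Lemma 1.** *Let $u$ be a leading unit left singular vector of $M_\theta$. Suppose that $\sigma_1-\sigma_2\ge\gamma>0$ and $\sigma_1-\mu w_1\ge h\ge\gamma$, where $\sigma_i=\sigma_i(M_\theta)$. Then*

$$\Gamma_\theta(S)\ge\frac{h\gamma}{4\mu}\operatorname{dist}(u,S)^2.$$

**Proof.** Since $M_\theta M_\theta^\top\preceq\sigma_2^2I+(\sigma_1^2-\sigma_2^2)uu^\top$, we have

$$\sigma_1(\Pi_SM_\theta)^2\le\sigma_1^2-(\sigma_1^2-\sigma_2^2)\operatorname{dist}(u,S)^2.$$

Hence $\sigma_1-\sigma_1(\Pi_SM_\theta)\ge e:=\gamma\operatorname{dist}(u,S)^2/2$. As $e\le h$, the first bracket in (3) is at least $he$. ∎

We also use the following fact. If $u_1,\dots,u_J$ are orthonormal and $\dim S\le J/2$, then $\operatorname{dist}(u_j,S)^2\ge1/2$ for some $j$, because $\sum_j\|\Pi_Su_j\|^2\le\dim S$.

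## 3. The Proposed Instances

### 3.1. A Common First Iteration

Fix $a\ge\bar w$ and put $\omega=g'(a)$. If $g$ is nonaffine, take $a$ large enough that $\omega<\bar w$. If $\mu_{\max}>2$, also require

$$\tfrac12(1-2/\mu_{\max})a^2\ge\bar wa+\mu_{\max}\bar w^2+1. \tag{4}$$

Write $\mu_0=\mu_{\min}$. Given $\mu_*\in\{\mu_{\min},\mu_{\max}\}$, set $y=(1-1/\mu_*)a$ and let $a_0>a$ solve

$$(1-\mu_0)a_0+\mu_0y-\mu_0g'(a_0)=a.$$

A solution exists because the left side is continuous, is less than $a$ at $a_0=a$, and tends to infinity.

Each instance is specified by a square block with observed set $\Omega'$, data $Y'$ supported on $\Omega'$, and a matrix $E$ of rank at most one. We require

$$\|Y'\|_2\le\bar w,\qquad \|E\|_F\le a,\qquad \|E+\mu_0(Y'-\mathcal P_{\Omega'}E)\|_2\le\mu_0g'(\|E\|_F). \tag{5}$$

Add a fully observed first row and column, and set $Y=y\oplus Y'$ and $X^{-1}=X^0=a_0\oplus E$.

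**Lemma 2.** *Under (5), the first step with stepsize $\mu_0$ gives $X^1=a\oplus0$. At the state $(X,X^-)=(X^1,X^0)$ the weights are $(\omega,\bar w,\dots,\bar w)$, and $M_\theta=m_\theta\oplus R_\theta$, where*

$$m_\theta=(1-\mu/\mu_*)a+(\alpha-\mu\beta)(a-a_0),\qquad R_\theta=-\alpha E+\mu(Y'+\beta\mathcal P_{\Omega'}E). \tag{6}$$

*If $\sigma_2(R_\theta)\le\mu\bar w$ on $\mathcal B$, the state is admissible for all $r\ge2$ and all $B\ge B_0$, where $B_0$ depends only on $g,\mu_{\min},\mu_{\max}$.*

**Proof.** The matrix $X^0-\mu_0\nabla f(X^0)$ is the direct sum of $a+\mu_0g'(a_0)$ and the last matrix in (5). The scalar is its largest singular value and is thresholded to $a$. All other thresholds are at least $\mu_0g'(\|E\|_F)$, so the block vanishes.

Formula (6) follows from (2). Under the last hypothesis, at most two singular values of $M_\theta$ exceed $\mu\bar w$. Any $B\ge\max\{2,a+a_0,a/\mu_0\}$ gives the norm bounds. ∎

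This first step is accepted under the standing parameter condition of [1]; see the case $k=0$ of [1, Lemma 4]. That condition can be met whenever $f$ is convex and $\nabla f$ has Lipschitz constant less than $1/\mu_0$, as in all our instances.

### 3.2. Matrix Completion with a Nonaffine Penalty

Singular values between $\mu\omega$ and $\mu\bar w$ survive thresholding only if they come first. We place many singular values in this window and let $\beta$ select the first one.

**Proposition 1.** *Let $g$ be nonaffine. There is $c>0$ such that, for every large power of two $J$, some admissible completion state of size $m=n=2J+1$ has the following properties. All trial points have rank at most one, and there are trials $\theta_1,\dots,\theta_J$ such that*

$$\dim S\le J/2\quad\Longrightarrow\quad\max_j\Gamma_{\theta_j}(S)\ge cJ^{-5/2}.$$

**Proof.** Take $\mu_*=\mu_{\max}$ and fix $z_0\in(\omega,\bar w)$. Let $b_*\in(0,z_0/2]$ be a small constant, independent of $J$. With $s=J^{-1/2}$, define for $1\le j\le J$

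$$b_j=\frac{b_*j}{J},\quad h_j=sb_j,\quad c_j=\sqrt{z_0^2-\frac{sb_j^2}2},\quad z_j=\sqrt{z_0^2+\frac{sb_j^2}2},\quad\beta_j=\frac{b_j}{z_j}.$$

Let $O$ be an orthogonal Hadamard matrix, with entries $\pm J^{-1/2}$. Write $D_h=\operatorname{diag}(h_j)$ and $D_c=\operatorname{diag}(c_j)$, and set

$$Y'=\begin{pmatrix}0&D_c\\D_cO&0\end{pmatrix},\qquad E=\begin{pmatrix}2J^{-1/2}h\mathbf 1^\top&0\\0&0\end{pmatrix}.$$

Observe all positions except those of the upper left block where $O$ is negative. Then

$$\|Y'\|_2\le z_0,\qquad\|E\|_F\le2b_*,\qquad\mathcal P_{\Omega'}E=\tfrac12E+(D_hO\oplus0).$$

For small $b_*$ we have $\mu_0z_0+2b_*\le\mu_0g'(2b_*)$, which gives (5). We also have

$$\|R_\theta\|_2\le\mu z_0+2(1+\mu)b_*\le\mu\bar w\qquad(\theta\in\mathcal B).$$

Thus the state is admissible and every trial point has rank at most one.

Consider the segment of trials

$$\mu=\mu_*,\qquad\alpha=\mu_*\beta/2,\qquad0\le\beta\le b_*/z_0. \tag{7}$$

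For small $b_*$ it lies in $\mathcal B$, and $|m_\theta|\le\mu z_0/2$ on it. The multiples of $E$ cancel in (6), leaving

$$R_\theta=\mu\begin{pmatrix}\beta D_h&D_c\\D_c&0\end{pmatrix}(O\oplus I).$$

The symmetric factor splits into $J$ blocks of size two. The eigenvalues of block $l$ are the roots of $p_l(z)=z^2-\beta h_lz-c_l^2$. They satisfy $z_l^-<0<z_l^+$ and $|z_l^-|\le z_l^+$.

Let $\theta_j$ be the point of (7) with $\beta=\beta_j$. At this point,

$$p_l(z_j)=\tfrac s2(b_j-b_l)^2.$$

For $l=j$ this gives $z_j^+=z_j\le\bar w$ and $z_j-|z_j^-|=sb_j^2/z_j$. For $l\ne j$ it gives $z_j>z_l^+$ and

$$z_j-z_l^+=\frac{p_l(z_j)}{z_j-z_l^-}\ge\frac{sb_*^2}{4\bar wJ^2}.$$

Therefore $\sigma_1(M_{\theta_j})=\mu z_j$, with a gap of at least $\mu b_*^2J^{-5/2}/(4\bar w)$. Moreover $\sigma_1-\mu w_1\ge\mu(z_0-\omega)$. The leading left singular vector belongs to block $j$, so these $J$ vectors are orthonormal. Lemma 1 completes the proof. ∎

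### 3.3. General Smooth Losses

**Proposition 2.** *There is $c>0$ such that, for every $J\ge2$, some admissible state with a convex loss satisfies*

$$\dim S\le J/2\quad\Longrightarrow\quad\max_{\theta\in\mathcal B}\Gamma_\theta(S)\ge\frac cJ\Big(\bar w-\omega+\frac1J\Big).$$

**Proof.** Use Lemma 2 with $\mu_*=\mu_0$, $E=0$, $Y'=\bar wI_J$ and all positions observed. Call the completion loss $f_0$. Put

$$Z_j=X+(j/J)\Delta,\qquad\rho=\frac{a_0-a}{3J},\qquad G_j=0\oplus e_je_j^\top,$$

and define

$$f(W)=f_0(W)-\kappa\rho\sum_{j=1}^J\langle G_j,W-Z_j\rangle\Big(1-\frac{\|W-Z_j\|_F^2}{\rho^2}\Big)_+^2.$$

The added terms have disjoint supports that avoid $X$ and $X^-$. By scaling, their gradients have Lipschitz constant at most an absolute multiple of $\kappa$. For a small fixed $\kappa>0$, the function $f$ is therefore convex and $\nabla f$ has Lipschitz constant less than $\min\{2,1/\mu_0\}$. The first step is unchanged.

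All the inner products vanish on the line $X+\beta\Delta$. Hence the lower block of $M_\theta$ is always $\mu(\bar wI+te_je_j^\top)$ for some $j$ and some $t\in[0,\kappa\rho]$, and the state is admissible. For $\theta=(\mu_0j/J,\,j/J,\,\mu_0)$ we have $m_\theta=0$ and $t=\kappa\rho$. Apply Lemma 1 with $\gamma=\mu_0\kappa\rho$ and $h=\mu_0(\bar w-\omega)+\gamma$. ∎

### 3.4. Logarithmic Lower Bounds

For $\ell\in\{1,2\}$ and $x\in\mathbb R^\ell$, let

$$k(x)=\frac{\exp\big((x_1+\dots+x_\ell)/(\ell+1)\big)}{1+e^{x_1}+\dots+e^{x_\ell}}.$$

**Lemma 3.** *There is $C_0$ with the following property for all large integers $T$. Put*

$$\mathcal G=\{x\in e^{-C_0T}\mathbb Z^\ell:\|x\|_\infty\le C_0T\},\qquad k_s=(k(s-x))_{x\in\mathcal G}.$$

*If $V\subseteq\mathbb R^{\mathcal G}$ is a subspace of dimension less than $T^{2\ell}$, then $\operatorname{dist}(k_s,V)\ge e^{-C_0T}$ for some $s\in[0,T]^\ell$.*

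**Proof.** We have $|\partial_lk(x)|\le k(x)\le e^{-\|x\|_\infty/3}$. The substitution $u_l=e^{x_l}$ turns the Fourier transform $\hat k(\vartheta)$ into a Dirichlet integral. Its value is the product of Euler's gamma function at the $\ell+1$ points

$$\tfrac1{\ell+1}-i\vartheta_1,\ \dots,\ \tfrac1{\ell+1}-i\vartheta_\ell,\qquad\tfrac1{\ell+1}+i\textstyle\sum_l\vartheta_l.$$

The gamma function has no zeros, so Stirling's formula gives $|\hat k(\vartheta)|\ge ce^{-C\|\vartheta\|}$.

Consider the functions $\prod_l\sin(\pi j_ls_l/T)$ on $[0,T]^\ell$, with $1\le j_l\le T^2$, extended by zero. Their span has dimension $T^{2\ell}$. It therefore contains a function $\phi$ with $\|\phi\|_{L^2}=1$ such that

$$\Phi(x)=\int\phi(s)k(s-x)\,ds\qquad\text{satisfies}\qquad\Phi|_{\mathcal G}\perp V.$$

We have $\|\phi\|_{L^1}\le T$ and $\|\nabla\phi\|_{L^2}\le\pi\sqrt\ell\,T$. So at least three quarters of the mass of $|\hat\phi|^2$ lies in $\|\vartheta\|\le2\pi\sqrt\ell\,T$. Plancherel's theorem gives $\|\Phi\|_{L^2}\ge e^{-O(T)}$. Since $\|\Phi\|_{L^1}=O(T)$, it follows that $\sup|\Phi|\ge e^{-C_1T}$, with $C_1$ independent of $C_0$.

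The function $\Phi$ is $2T$-Lipschitz, and $|\Phi(x)|\le Te^{-(\|x\|_\infty-T)/3}$. For $C_0$ large enough, some grid point thus has $|\Phi(x)|\ge e^{-C_1T}/2$. Finally,

$$\big\|\Phi|_{\mathcal G}\big\|=\Big\|\int\phi(s)(I-\Pi_V)k_s\,ds\Big\|\le T\max_s\operatorname{dist}(k_s,V).$$

This proves the claim. ∎

**Proposition 3.** *For every $g$, each $\ell\in\{1,2\}$ and every large integer $T$, some admissible completion state satisfies*

$$\dim S<T^{2\ell}\quad\Longrightarrow\quad\max_{\theta\in\mathcal B}\Gamma_\theta(S)\ge e^{-O(T)}.$$

*For $\ell=1$, trials with $\beta=0$ suffice.*

**Proof.** Take $\mu_*=\mu_0$ and $\rho=e^{-C_2T}$. For $x\in\mathcal G$ define

$$(\xi_x,\chi_x)=\begin{cases}(0,\ \rho e^{x_1}),&\ell=1,\\(\rho e^{x_1},\ \rho e^{x_1-x_2+T}),&\ell=2,\end{cases}\qquad v_x=\sqrt{3\chi_x}.$$

Choose the constant $C_2$ so that $\sum_x(\xi_x+\chi_x)\to0$ as $T\to\infty$. Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$. Observe all off-diagonal positions of the block, and set

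$$Y'=\operatorname{diag}(\omega-\xi_x-\chi_x)\otimes\tfrac12(3\Pi-I),\qquad E=-vv^\top\otimes\Pi.$$

Then $Y'$ has zero diagonal, and $\mathcal P_{\Omega'}E=E+\operatorname{diag}(\chi_x)\otimes I$. On the range of $I\otimes\Pi$, the symmetric matrix $R_\theta/\mu$ acts as

$$\omega I-\operatorname{diag}\big(\xi_x+(1-\beta)\chi_x\big)+\kappa vv^\top,\qquad\kappa=\alpha/\mu-\beta. \tag{8}$$

On the orthogonal complement its eigenvalues are $-\omega/2+o(1)$.

The last matrix in (5) is $R_\theta$ evaluated at $(-1,-1,\mu_0)$. There $\kappa<0$, so its norm is at most $\mu_0\omega$ for large $T$, and (5) holds. On $\mathcal B$, the matrix (8) is a rank-one perturbation of a matrix of norm at most $\omega$. Hence Lemma 2 gives admissibility.

Given $s\in[0,T]^\ell$, put $t=\rho e^{s_1}$. Take $\beta=0$ if $\ell=1$, and $\beta=1-e^{s_2-T}$ if $\ell=2$. In both cases

$$D_x:=t+\xi_x+(1-\beta)\chi_x=\rho e^{x_1}\Big(1+\sum_le^{s_l-x_l}\Big).$$

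Choose $\kappa=(\sum_xv_x^2/D_x)^{-1}$. Each grid point with $\|x-s\|_\infty\le1$ contributes at least an absolute positive constant to this sum. Thus $\kappa\to0$ uniformly in $s$. For large $T$, the trial $\theta=(\mu_0(\beta+\kappa),\beta,\mu_0)$ lies in $\mathcal B$, and $m_\theta=o(1)$.

The vector $(v_x/D_x)_x$ is an eigenvector of (8) with eigenvalue $\omega+t$. All other singular values of $M_\theta/\mu_0$ are at most $\omega$. So Lemma 1 applies with $h=\gamma=\mu_0t\ge e^{-O(T)}$.

The leading singular vector $u$ is proportional to $Ak_s$. Here $A$ is independent of $s$: it is a diagonal scaling with entries between $e^{-O(T)}$ and $e^{O(T)}$, followed by an isometric embedding in $\mathbb R^m$. Apply Lemma 3 to $V=A^\dagger S$, where $A^\dagger$ is the pseudoinverse. For some $s$,

$$\operatorname{dist}(u,S)\ge\frac{\operatorname{dist}(k_s,V)}{\|A^\dagger\|_2\,\|Ak_s\|}\ge e^{-O(T)}.$$

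The assertion follows. ∎

## 4. Dimension Analysis

### 4.1. Subspaces for Families with Few Negative Eigenvalues

For a symmetric matrix $A$, let $\lambda_i(A)$ be its $i$-th largest eigenvalue. We write $\lambda_i(A|_{\mathcal S})\ge z$ if $x^\top Ax\ge z\|x\|^2$ on some $i$-dimensional subspace of $\mathcal S$.

In this subsection $K\ge1$, $0<\varepsilon\le1/2$ and $\ell\in\{1,2\}$. We fix a subspace $U$ of dimension at most $\nu$. The letter $P$ denotes an arbitrary symmetric matrix with range in $U$ and $\|P\|_2\le K$. Implied constants depend only on $K$.

**Lemma 4.** *Let $\varepsilon I\preceq\hat N\preceq KI$. Let $N$ range over the matrices of an $\ell$-dimensional affine space that satisfy $\hat N/2\preceq N\preceq\hat N$. There is a subspace $\mathcal S$ of dimension $O(\nu\log^\ell(1/\varepsilon))$ such that, for all $N$, $P$ and $i\le\nu$,*

$$\lambda_i(P-N)\ge-2\varepsilon\quad\Longrightarrow\quad\lambda_i((P-N)|_{\mathcal S})\ge-12\varepsilon.$$

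**Proof.** We may assume that the ambient dimension exceeds $2\nu$. Let $Z$ be spanned by eigenvectors for the $2\nu$ smallest eigenvalues of $\hat N$. If these eigenvalues are at most $12\varepsilon$, take $\mathcal S=Z$. The required inequality then holds on $Z\cap U^\perp$, which has dimension at least $\nu$.

Otherwise $D:=\hat N+12\varepsilon\Pi_Z\succeq12\varepsilon I$. Put

$$N'=N+6\varepsilon\Pi_Z-3\varepsilon I,\qquad P'=P+6\varepsilon\Pi_Z,\qquad U'=U+Z.$$

Then $D/4\preceq N'\preceq D$, and $P'-N'=P-N+3\varepsilon I$ is positive definite on some $i$-dimensional subspace.

Every vector splits as $x=x_1+x_2$ with $x_1\in N'^{-1}U'$ and $x_2\in U'^\perp$. Since $P'x_2=0$ and $x_1^\top N'x_2=0$,

$$x^\top(P'-N')x=x_1^\top(P'-N')x_1-x_2^\top N'x_2.$$

The map $x\mapsto x_1$ therefore sends that subspace to an $i$-dimensional subspace $\mathcal W\subseteq N'^{-1}U'$ on which $x^\top(P-N)x\ge-3\varepsilon\|x\|^2$.

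The operator $G=I-D^{-1}N'$ has norm at most $3/4$ in the inner product defined by $D$. The condition number of $D$ is $O(1/\varepsilon)$. Hence $\|G^k\|_2\le\varepsilon/(8K)$ for some $k=O(\log(1/\varepsilon))$ independent of $N$. For $x\in\mathcal W$,

$$x-G^kx=\sum_{j<k}G^jD^{-1}(N'x),\qquad N'x\in U'.$$

The matrix $\sum_{j<k}G^jD^{-1}$ is a polynomial of degree less than $k$ in the $\ell$ affine coordinates of $N$. Let $\mathcal S$ be the sum of the images of $U'$ under its coefficients. Then $\dim\mathcal S\le3\nu k^\ell$.

Every unit vector $x\in\mathcal W$ is within $\varepsilon/(8K)$ of $\tilde x=\Pi_{\mathcal S}x$. Thus $\|\tilde x\|^2\ge1/2$ and $\tilde x^\top(P-N)\tilde x\ge-7\varepsilon/2$. The subspace $\Pi_{\mathcal S}\mathcal W$ gives the conclusion. ∎

**Lemma 5.** *Let $A_0,\dots,A_\ell$ be symmetric matrices of norm at most $K$, each with at most $\nu$ negative eigenvalues. There is a subspace $\mathcal S$ of dimension $O(\nu\log^{2\ell}(1/\varepsilon))$ such that, for every convex combination $A=\sum_lt_lA_l$, every $P$ and every $i\le\nu$,*

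$$\lambda_i(P-A)\ge-\varepsilon\quad\Longrightarrow\quad\lambda_i((P-A)|_{\mathcal S})\ge-11\varepsilon.$$

**Proof.** Split $A_l=A_l^+-A_l^-$ into its positive and negative parts. Then

$$P-A-\varepsilon I=\Big(P+\sum_lt_lA_l^-\Big)-N,\qquad N=\varepsilon I+\sum_lt_lA_l^+.$$

The bracket has norm at most $2K$, and its range lies in a fixed space of dimension at most $(\ell+2)\nu$.

Let $t_*$ be the largest power of two not exceeding $\varepsilon/(2(\ell+1)K)$. Divide each coordinate range into $[0,t_*],[t_*,2t_*],\dots,[1/2,1]$. Some coordinate is at least $1/(\ell+1)$, so only $O(\log^\ell(1/\varepsilon))$ of the resulting boxes meet the simplex.

On one box, let $\hat N$ be the value of $N$ at the upper corner $\hat t$. Then

$$0\preceq\hat N-N\preceq\tfrac12\sum_l\hat t_lA_l^++\tfrac\varepsilon2I=\tfrac12\hat N.$$

Apply Lemma 4 on each box, with $K$ and $\nu$ enlarged by absolute factors, and add the resulting subspaces. ∎

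### 4.2. Sharp Exponents

**Theorem 1.** *Fix $g$ as in (1), stepsize bounds $0<\mu_{\min}\le\mu_{\max}$ with $\mu_{\min}<1$, and constants $r\ge2$ and $B\ge B_0$ in Assumption 1. Put $\Lambda=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$.*

1. *For every such $g$, $q_0(\varepsilon)\asymp\Lambda^2$.*
2. *If $g$ is affine, then $q_{\rm quad}(\varepsilon)\asymp\Lambda^4$ and $\varepsilon^{-1/2}\lesssim q_{\rm all}(\varepsilon)\lesssim\varepsilon^{-1/2}\Lambda^2$.*
3. *If $g$ is nonaffine, then*
$$\varepsilon^{-2/5}\lesssim q_{\rm quad}(\varepsilon)\lesssim\varepsilon^{-2/5}\Lambda^4,\qquad\varepsilon^{-1}\lesssim q_{\rm all}(\varepsilon)\lesssim\varepsilon^{-1}\Lambda^2.$$

**Proof.** The lower bounds follow from Propositions 1–3. For the upper bounds it suffices to achieve loss $O(\varepsilon)$. We may assume $m>5r$.

*Step 1: reduction to a covering problem in the plane.* Write $\mathcal H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Then

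$$\mathcal H(M_\theta)/\mu=C(\beta)+P_\theta,\qquad C(\beta)=-\mathcal H(\nabla f(X+\beta\Delta)),\qquad P_\theta=\mathcal H(X+\alpha\Delta)/\mu.$$

All $P_\theta$ have range in one space $U$ of dimension at most $4r$. By Assumption 1, a constant $K$ bounds both $\|C(\beta)\|_2+\|P_\theta\|_2$ and $\|C(1)-C(0)\|_F$.

Let $\operatorname{ind}(\beta,z)$ be the number of negative eigenvalues of $zI-C(\beta)$. It is nonincreasing in $z$. Call $(\beta,z)$ *active* if $z=\sigma_i(M_\theta)/\mu>w_i$ for some $i$ and some trial with this $\beta$. Necessarily $i\le r$. Interlacing then gives $\operatorname{ind}(\beta,z)<5r$, so

$$\zeta(\beta):=\lambda_{5r}(C(\beta))\le z\le K. \tag{9}$$

Consider a segment ($\ell=1$) or triangle ($\ell=2$) in $[0,1]\times[-K,K+1]$ on which $zI-C(\beta)$ is affine. Suppose its vertices have index at most $\nu$, where $\nu\ge4r$. Lemma 5 provides a subspace $\mathcal S\subseteq\mathbb R^{m+n}$ of dimension $O(\nu\Lambda^{2\ell})$. Let $S$ be its projection to $\mathbb R^m$.

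The quadratic forms of $\mathcal H(M_\theta)$ and $\mathcal H(\Pi_SM_\theta)$ agree on $\mathcal S$. If $(\beta,z)$ is active and the cell contains $(\beta,z')$ for some $z'\in[z,z+\varepsilon]$, Lemma 5 with $A=z'I-C(\beta)$ therefore gives

$$\sigma_i(\Pi_SM_\theta)\ge\sigma_i(M_\theta)-11\mu\varepsilon.$$

If a collection of cells covers all active points in this sense, the sum of their subspaces has loss $O(\varepsilon)$ by (3).

*Step 2: fixed $\beta$.* By (9), the single segment $\{\beta\}\times[\zeta(\beta),K]$ suffices. This gives dimension $O(\Lambda^2)$ for any one value of $\beta$, and proves item 1.

*Step 3: quadratic $f$ and affine $g$.* Now $C(\beta)=C(0)+\beta H$ with $\|H\|_F\le K$. All active points lie in $[0,1]\times[\bar w,K]$. Assumption 1(3) and interlacing give $\operatorname{ind}(\beta,\bar w)\le5r$. Two triangles suffice, and the dimension is $O(\Lambda^4)$.

*Step 4: quadratic $f$ and arbitrary $g$.* Let $\varphi$ be the greatest convex minorant of the continuous function $\zeta$ on $[0,1]$. Each point of its graph is a convex combination of two points of the graph of $\zeta$. The number of negative eigenvalues is subadditive, so the index is at most $10r$ on and above the graph of $\varphi$. By (9), all active points lie in this region.

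Fix $s\in(\varepsilon,1)$. Choose $0\le\beta_-\le\beta_+\le1$ so that the slopes of $\varphi$ are at most $-s$ on $(0,\beta_-)$, lie in $[-s,s]$ on $(\beta_-,\beta_+)$, and are at least $s$ on $(\beta_+,1)$. Empty intervals are ignored.

On the right interval, use the trapezoid between the line $\varphi(\beta_+)+s(\beta-\beta_+)$ and the level $K+1$. At its lower right vertex the matrix $zI-C(\beta)$ equals

$$\big[\varphi(\beta_+)I-C(\beta_+)\big]+(1-\beta_+)(sI-H).$$

Since $\|H\|_F\le K$, this matrix has at most $10r+K^2/s^2$ negative eigenvalues. The other vertices have index at most $10r$. The left interval is treated in the same way, with $sI+H$. These two trapezoids cost dimension $O(s^{-2}\Lambda^4)$.

Cut the middle interval into $O(\sqrt{s/\varepsilon})$ pieces of length at most $\sqrt{\varepsilon/s}$, inside each of which the slope varies by at most $\sqrt{s\varepsilon}$. On each piece, the chord of $\varphi$ exceeds $\varphi$ by at most $\varepsilon$. The trapezoid between this chord and the level $K+1$ thus contains $(\beta,z+\varepsilon)$ for every active point over the piece. Its vertices have index at most $10r$.

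The total dimension is

$$O\Big(\big(s^{-2}+\sqrt{s/\varepsilon}\big)\Lambda^4\Big).$$

Taking $s=\varepsilon^{1/5}$ gives $O(\varepsilon^{-2/5}\Lambda^4)$.

*Step 5: general $f$.* Apply Step 2 on a grid of values of $\beta$ with spacing $\varepsilon$. The map $\beta\mapsto M_\theta$ is Lipschitz, and (3) has at most $r$ nonzero terms. Hence the loss is $O(\varepsilon)$ on $\mathcal B$, with dimension $O(\varepsilon^{-1}\Lambda^2)$.

If $g$ is affine, spacing $\sqrt\varepsilon$ suffices. For fixed $\mu$ and $S$, formula (3) is the nonnegative function

$$\Gamma(M)=\psi(M)-\psi(\Pi_SM),\qquad\psi(M)=\tfrac1{2\mu}\operatorname{dist}_F\big(M,\{\|\cdot\|_2\le\mu\bar w\}\big)^2.$$

Its gradient is $(2/\mu)$-Lipschitz, so $\|\nabla\Gamma\|_F^2\le4\Gamma/\mu$. Consequently

$$\Gamma(M')\le2\Gamma(M)+\tfrac2\mu\|M'-M\|_F^2.$$

The loss is again $O(\varepsilon)$, now with dimension $O(\varepsilon^{-1/2}\Lambda^2)$. ∎

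**Remark 1.** For quadratic $f$, Step 3 also applies to nonaffine $g$ in two situations. The first is that every retained singular value of $M_\theta$ exceeds $\mu\bar w$. The second is that $\|\nabla f(X)\|_F\le B$, since then all weights are at least $g'(B)$ and $\operatorname{ind}(\beta,g'(B))=O(1)$. So the polynomial order requires many singular values of the gradient above the smallest weight.

**Remark 2.** The obstruction depends on the choice of majorant. Let $D=\sum_i(\bar w-w_i)u_iv_i^\top$, formed from the singular vectors of $X$. The convex function $\bar w\|W\|_*-\langle D,W\rangle$ majorizes $\sum_iw_i\sigma_i(W)$, with equality at $X$. Using it in (2) gives a difference-of-convex step in the sense of [14]. This is (2) with an affine penalty and the loss $f-\langle D,\cdot\rangle$. If $f$ is quadratic and these trial points have bounded rank, dimension $O(\Lambda^4)$ suffices for them.

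### 4.3. Trials Examined by the Line Search

In [1], a rejected trial $(\alpha,\beta,\mu)$ is replaced by $(\eta_1\alpha,\eta_2\beta,\max\{\tau\mu,\mu_{\min}\})$. Suppose the ratios $\eta_1,\eta_2,\tau$ are fixed and the initial triple is known. After $O(\Lambda)$ reductions all trials are within $\varepsilon$ of $(0,0,\mu_{\min})$, so dimension $O(\Lambda)$ serves that one path. No such bound holds uniformly in the ratios.

In the monotone version of the method, with potential parameter $\delta$, acceptance of a trial point $W$ at the state $(X^1,X^0)$ requires

$$\Psi(W)\le\Psi(X^1)+\frac\delta{4\mu_0}\|X^1-X^0\|_F^2. \tag{10}$$

**Theorem 2.** *Let $g$ be nonaffine, let $\mu_{\min}<1$ and $\mu_{\max}>2$, and let $\delta>0$ be sufficiently small. There is $c>0$ such that, for every $m\times m$ instance of Proposition 1, one can choose an initial triple and ratios $\eta_1,\eta_2,\tau\in(0,1)$ with the following property. Any subspace with loss at most $cm^{-5/2}$ on all trials that monotone PIRNNE-LS examines at $(X^1,X^0)$ has dimension at least $m/5$.*

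**Proof.** On the segment (7),

$$\|R_\theta\|_2\ge\mu c_J>\mu z_0/2\ge|m_\theta|.$$

Hence, in a neighborhood of this segment in $\mathcal B$, every trial point has the form $0\oplus W'$ with $\operatorname{rank}W'\le1$ and $\|W'\|_F\le\mu_{\max}\bar w$. By concavity of $g$ and (4),

$$\Psi(0\oplus W')-\Psi(X^1)\ge\tfrac12y^2-\tfrac12(a-y)^2-\langle Y',W'\rangle-\bar wa\ge1.$$

The norm $\|X^1-X^0\|_F$ is bounded independently of $m$. Thus (10) fails throughout this neighborhood when $\delta$ is smaller than a constant independent of $m$.

Start at the endpoint $\beta=b_*/z_0$ of (7). Choose $\eta_1=\eta_2$ close to one, and then $\tau$ close to one. The search stays in the neighborhood, rejecting every trial, until it has passed as close as we wish to each of $\theta_1,\dots,\theta_J$. By (3), $\Gamma_\theta(S)$ is continuous in $\theta$, uniformly in $S$. Proposition 1, with a smaller constant $c$, now gives $\dim S>J/2\ge m/5$. ∎

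## 5. Conclusions

Under Assumption 1, the reduction lemma of [1] extends to all values of $\alpha$ and $\mu$ with dimension of order $\log^2(1/\varepsilon)$. For quadratic losses, extending it to $\beta$ keeps the dimension polylogarithmic for the nuclear norm, but raises the worst case to $\widetilde\Theta(\varepsilon^{-2/5})$ for every nonaffine penalty. These results concern the size of a shared subspace and do not bound the cost of computing it. Whether the logarithmic factors in the three polynomial upper bounds are necessary remains open.
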